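# Optimal Shadow Estimation with Θ(d²) Bases via Parseval's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow estimation predicts many expectation values from one set of randomized measurements. Yang, Chen, and Zhu showed that the number of measurement bases needed for worst-case optimal performance in dimension $d$ is $\Theta(d^2)$. Here we give a short, self-contained proof of their theorem in every dimension, with explicit bases and canonical reconstruction. One application of Parseval's identity replaces the analysis of third-moment operators, and one reference basis replaces the mixture over mutually unbiased bases. The proof bounds the squared shadow norm by $4\|O\|_2^2$ using $3p^2+1$ bases, where $p$ is the least prime with $p\ge\max\{d,5\}$. It also improves the known bound for the original ensembles. A separate short argument recovers the average-case complexity $\Theta(d)$.

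---

*Introduction*—Each measurement basis in an experiment must be implemented and calibrated, so it matters how few bases suffice to learn about an unknown state. In shadow estimation [1], every copy of the state is measured in a randomly chosen basis, and the squared shadow norm $\|O\|_{\mathcal E}^2$ bounds the variance of the resulting estimate of an observable $O$. Global Clifford measurements achieve $\|O\|_{\mathcal E}^2\le3\|O\|_2^2$, but their number is superpolynomial in the dimension $d$.

Yang, Chen, and Zhu [2] proved that a dimension-independent bound of this kind requires $\Omega(d^2)$ bases and can be attained with $\mathcal O(d^2)$. Most of their work lies in the upper bound, for which they mix phase 3-designs over several mutually unbiased bases (MUBs). They write the third-moment operator as a symmetric projector minus two corrections (Lemma S1 and Proposition S1 there). They then expand one correction into nine sums, control these through $2\times2$ minors of the state (Lemma S7), and recombine the estimates across the MUBs (Lemma S8).

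Two other lines of work, both on qubits, are closely related. Park, Teo, and Jeong [3] combined random phase measurements with the computational basis. For such a scheme, Zhang *et al.* [4] obtained the variance constants 3 for the off-diagonal part and 4 overall, through a diagrammatic analysis of the third moment. Both protocols use superpolynomially many bases. More recently, Yang and Zhu [5] reached constant variance with $2(d^2-1)$ bases using only a 2-design, by changing the reconstruction. They show that canonical reconstruction has worst-case variance $\Theta(d)$ for their measurement, so this route does not bound the shadow norm of Ref. [2]. This leaves a question: *Can the original theorem be proved without computing a third-moment operator?*

Here we show that it can. For a pure input state, the quantity to be bounded is the squared $L^2$ norm of one cubic polynomial in the phases. Its monomials are orthonormal, so it is enough to add up the squared coefficients. This device is classical in the theory of trigonometric series with gaps [6], and its use here is our main contribution. We take the extra computational basis from Refs. [3, 4], and the cubic phases and the lower-bound argument from Ref. [2]. The End Matter proves the theorem in full, using no result from these papers.

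*Preliminaries*—Let $d\ge2$, and label the computational basis of $\mathbb C^d$ by $0,\dots,d-1$. Write $A=A_{\rm diag}+A_{\rm off}$ for the splitting of a matrix into its diagonal and off-diagonal parts, $\|A\|_2$ for its Hilbert–Schmidt norm, and $I$ for the identity. For a pure state put $\phi=|\phi\rangle\langle\phi|$ and $\phi_0=\phi-I/d$. Observables are traceless and Hermitian.

We use the setting of Ref. [2]. An ensemble $\mathcal E=\{|\phi_i\rangle,w_i\}_i$ has positive weights with $\sum_iw_i\phi_i=I/d$. If it arises from a random choice of orthonormal basis, each vector has weight $1/d$ times the probability of its basis. The measurement channel is the self-adjoint map

$$\mathcal M_{\mathcal E}(A)=d\sum_iw_i\operatorname{tr}(\phi_iA)\,\phi_i.\tag{1}$$

The ensemble is informationally complete (IC) if this map is invertible. The canonical snapshots are then $\hat\rho_i=\mathcal M_{\mathcal E}^{-1}(\phi_i)$, and the squared shadow norm is

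$$\|O\|_{\mathcal E}^2=\max_\rho\|O\|_{\mathcal E,\rho}^2,\qquad \|O\|_{\mathcal E,\rho}^2=d\sum_iw_i\operatorname{tr}(\phi_i\rho)\,[\operatorname{tr}(O\hat\rho_i)]^2,\tag{2}$$

where $\rho$ ranges over density operators. By self-adjointness, $\operatorname{tr}(O\hat\rho_i)=\operatorname{tr}[\phi_i\mathcal M_{\mathcal E}^{-1}(O)]$. A protocol is *worst-case optimal* if $\|O\|_{\mathcal E}^2\le C\|O\|_2^2$ for all observables, with $C$ independent of $d$.

Let $z\in\mathbb C^d$ be a random vector with finitely many values and with $|z_x|=1$ for all $x$. The states $z/\sqrt d$ form a *phase $t$-design* [2, 7] if

$$\mathbb E\,[z_{x_1}\cdots z_{x_t}\bar z_{y_1}\cdots\bar z_{y_t}]=\begin{cases}1&\text{if }(y_i)\text{ is a permutation of }(x_i),\\0&\text{otherwise.}\end{cases}\tag{3}$$

Setting $x_t=y_t$ shows that Eq. (3) then holds at all lower orders. Phase designs over another reference basis are defined by using coordinates in that basis.

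*Worst-case optimal protocols from few bases*—We begin with the lower bound, which is Proposition 2 of Ref. [2].

**Proposition 1.** *Every IC ensemble $\mathcal E$ of $K$ pure states satisfies*

$$\max_{\psi\ \mathrm{pure}}\|\psi_0\|_{\mathcal E}^2\ge\frac{(d^2-1)^2}{Kd}.\tag{4}$$

The main theorem of Ref. [2] says that the resulting bound on the number of bases has the right order.

**Theorem 1.** *Worst-case optimal shadow estimation has basis complexity $\Theta(d^2)$. More precisely, for every $d\ge2$, a protocol with constant $C$ needs at least $d^2/C$ orthonormal bases, and $C=4$ is achieved by an explicit family of $\mathcal O(d^2)$ bases.*

To construct the family, let $p$ be the least prime with $p\ge\max\{d,5\}$. Bertrand's postulate, which gives a prime in $(n,2n]$ for every integer $n\ge1$ [8], shows that $p\le\max\{2d,5\}$. Draw $(a,b,c)$ uniformly from $\mathbb Z_{3d}\times\mathbb Z_p\times\mathbb Z_p$ and set

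$$z_x=\exp\left[2\pi\mathrm i\left(\frac{ax}{3d}+\frac{bx^2+cx^3}{p}\right)\right],\qquad x=0,\dots,d-1.\tag{5}$$

When $b$, $c$, and $a\bmod3$ are fixed, the $d$ vectors $z/\sqrt d$ are the image of the Fourier basis under a diagonal unitary. Equation (5) therefore describes $3p^2$ orthonormal bases. For $3\nmid d$, the Chinese remainder theorem identifies them with one of the two cubic families of Ref. [2]. The modulus $3d$ makes a separate construction for $3\mid d$ unnecessary.

Let $\mathcal E_\star$ be the ensemble that uses the computational basis with probability $1/4$, and otherwise one of these $3p^2$ bases chosen uniformly.

**Theorem 2.** *The ensemble $\mathcal E_\star$ is IC, and every observable $O$ satisfies*

$$\|O\|_{\mathcal E_\star}^2\le4\|O\|_2^2.\tag{6}$$

The proof rests on the following identity, valid for any vector $v$ and any matrix $A$ with zero diagonal:

$$(v^\dagger z)(z^\dagger Az)=v^\dagger Az+\sum_{\substack{j,k,l\\ j\ne k,\ j\ne l}}A_{jk}\bar v_l\;\bar z_jz_kz_l.\tag{7}$$

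To verify it, expand the product and use $\bar z_jz_j=1$ in the terms with $l=j$. Each monomial occurs at most twice in the remaining sum, so Parseval's identity gives a bound independent of $d$ (Lemma 2 in the End Matter).

The same estimate applies to the ensembles originally used in Ref. [2].

**Theorem 3.** *Let $\mathcal E_N$ be the uniform mixture of phase 3-designs over $N\ge2$ MUBs. Then $\mathcal E_N$ is IC, and every observable $O$ satisfies*

$$\|O\|_{\mathcal E_N}^2\le\frac{3N}{N-1}\|O\|_2^2.\tag{8}$$

For every $N$, this improves the prefactor $(3N^2+N)/(N-1)^2$ in Theorem 2 of Ref. [2]. At $N=2$ the prefactor drops from 14 to 6. In particular, Eq. (5) applied over the computational and Fourier bases gives a worst-case optimal protocol with $6p^2$ equally likely settings.

*Average-case optimal protocols from few bases*—The companion result of Ref. [2] concerns the mean of $\|UOU^\dagger\|_{\mathcal E}^2$ over Haar-random unitaries $U$. A protocol is *average-case optimal* if this mean is at most a universal constant times $\|O\|_2^2$. Recall that $\mathcal E$ is a state 2-design exactly when

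$$\mathcal M_{\mathcal E}(A)=\frac{A+\operatorname{tr}(A)I}{d+1}\quad\text{for all }A.\tag{9}$$

**Theorem 4.** *If $\mathcal E$ is a state 2-design and $U$ is drawn from a unitary 4-design, then every observable $O$ satisfies*

$$\mathbb E_U\|UOU^\dagger\|_{\mathcal E}^2\le(1+2\sqrt2)\|O\|_2^2.\tag{10}$$

*Average-case optimal shadow estimation has basis complexity $\Theta(d)$.*

Reference [2] derives Eq. (10) from a finer bound involving the third frame potential, using Schur–Weyl duality and the characters of $S_4$. We do not reprove that refinement. We obtain Eq. (10) directly, by centering a Cauchy–Schwarz estimate that Ref. [2] uses for fidelities. Theorems 3 and 4 are proved in the Supplemental Material, and neither is needed for Theorem 1.

*Summary and outlook*—The sufficiency of $\mathcal O(d^2)$ bases comes down to two facts. Three power sums determine a triple up to order, and each monomial in the sum in Eq. (7) occurs at most twice. The computational basis supplies the diagonal information that phase states miss. Our argument does not decide whether the Clifford constant 3 can be reached for the canonical shadow norm with $\mathcal O(d^2)$ bases in every dimension.

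---

## End Matter

*Appendix A: Proof of Proposition 1*—This is the counting argument of Ref. [2] in condensed form. Let $\Lambda$ be the left side of Eq. (4), and put $q_i=dw_i$ and $t_i=\operatorname{tr}[(\phi_i-I/d)\hat\rho_i]$.

The map $X\mapsto\sum_iq_i\operatorname{tr}(\phi_iX)\hat\rho_i$ is the identity on the space of $d\times d$ matrices. Its trace gives $\sum_iq_i\operatorname{tr}(\phi_i\hat\rho_i)=d^2$, and its value at $I$ gives $\sum_iq_i\hat\rho_i=I$. Hence $\sum_iq_it_i=d^2-1$.

Taking $\rho=\phi_i$ and $O=\phi_i-I/d$ in Eq. (2), and keeping only the $i$th term, gives $q_it_i^2\le\Lambda$. By the Cauchy–Schwarz inequality,

$$(d^2-1)^2\le\Big(\sum_iq_i\Big)\Big(\sum_iq_it_i^2\Big)\le dK\Lambda.\qquad\square$$

*Appendix B: Auxiliary results on phase 3-designs*—The first lemma uses the power-sum argument of Ref. [2]. The second contains the Parseval estimate. Its conclusions appear, for qubit phase circuits, in Ref. [4].

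**Lemma 1.** *The vectors in Eq. (5) define a phase 3-design.*

**Lemma 2.** *If $z$ defines a phase 2-design, then every matrix $A$ satisfies*

$$\mathbb E\,[(z^\dagger Az)\,zz^\dagger]=A_{\rm off}+\operatorname{tr}(A)I.\tag{11}$$

*If $z$ defines a phase 3-design, $A$ is traceless and Hermitian, and $\rho$ is a state, then*

$$\mathbb E\,[(z^\dagger\rho z)(z^\dagger Az)^2]\le3\|A_{\rm off}\|_2^2.\tag{12}$$

*Proof of Lemma 1.* Put $s_r=\sum_{i=1}^3(x_i^r-y_i^r)$. The expectation in Eq. (3) is 1 if $3d\mid s_1$, $p\mid s_2$, and $p\mid s_3$, and is 0 otherwise. These conditions hold when the triples are permutations of each other.

Conversely, suppose they hold. Then $s_1=0$ because $|s_1|<3d$, so the first three power sums of the triples agree in $\mathbb F_p$. Since $p\ge5$, Newton's identities give $\prod_i(T-x_i)=\prod_i(T-y_i)$ in $\mathbb F_p[T]$. The triples thus agree up to order modulo $p$, and hence as integers because $p\ge d$. $\square$

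*Proof of Lemma 2.* The $(x,y)$ entry on the left of Eq. (11) is $\sum_{j,k}A_{jk}\mathbb E[z_kz_x\bar z_j\bar z_y]$. By Eq. (3), it equals $A_{xy}$ if $x\ne y$ and $\operatorname{tr}A$ if $x=y$.

For Eq. (12), we may assume that $A$ has zero diagonal, since $z^\dagger A_{\rm diag}z=\operatorname{tr}A=0$. By linearity we may also take $\rho=vv^\dagger$ with $\|v\|=1$. The left side is then the mean squared modulus of the polynomial in Eq. (7).

The monomials of this polynomial are the $z_m$ and the $\bar z_jz_kz_l$ with $k\le l$ and $j\notin\{k,l\}$. They are orthonormal by Eq. (3). Indeed, the multiset equality $\{k,l\}=\{j,m\}$ is impossible, while $\{k,l,j'\}=\{k',l',j\}$ forces $j=j'$ and then $\{k,l\}=\{k',l'\}$. The coefficient of $\bar z_jz_kz_l$ is $A_{jk}\bar v_l+A_{jl}\bar v_k$ for $k<l$, and $A_{jk}\bar v_k$ for $k=l$. Parseval's identity and $|\alpha+\beta|^2\le2|\alpha|^2+2|\beta|^2$ now give

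$$\mathbb E\,|(v^\dagger z)(z^\dagger Az)|^2\le\|Av\|^2+2\sum_{j,k,l}|A_{jk}|^2|v_l|^2\le3\|A\|_2^2.\qquad\square$$

*Appendix C: Proofs of Theorems 1 and 2*—It remains to insert Lemma 2 into the definitions.

*Proof of Theorem 2.* By Lemma 1 and Eq. (11),

$$\mathcal M_{\mathcal E_\star}(A)=\frac14A_{\rm diag}+\frac3{4d}\big[A_{\rm off}+\operatorname{tr}(A)I\big].$$

This map fixes $I$, multiplies traceless diagonal matrices by $1/4$, and multiplies off-diagonal matrices by $3/(4d)$. It is therefore invertible, and $B=\mathcal M_{\mathcal E_\star}^{-1}(O)=4O_{\rm diag}+\frac{4d}3O_{\rm off}$. For every state $\rho$, Eqs. (2) and (12) give

$$\begin{aligned}\|O\|_{\mathcal E_\star,\rho}^2&=\frac14\sum_x\rho_{xx}B_{xx}^2+\frac3{4d^2}\,\mathbb E\,[(z^\dagger\rho z)(z^\dagger Bz)^2]\\&\le4\|O_{\rm diag}\|_2^2+4\|O_{\rm off}\|_2^2=4\|O\|_2^2.\qquad\square\end{aligned}$$

*Proof of Theorem 1.* Theorem 2 achieves $C=4$ with at most $3p^2+1=\mathcal O(d^2)$ bases. Conversely, a protocol with $m$ bases has $K\le md$ states. If it has constant $C$, then Proposition 1 and $\|\psi_0\|_2^2=(d-1)/d$ yield

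$$Cm\ge\frac{(d^2-1)(d+1)}d\ge d^2.\qquad\square$$

---

## Supplemental Material

### S1. Proof of Theorem 3

Let $\Delta_j$ be the orthogonal projector onto the matrices that are diagonal in the $j$th reference basis. The channel $\mathcal M=\mathcal M_{\mathcal E_N}$ fixes $I$ and preserves the trace, so we work on traceless matrices. There, unbiasedness gives $\Delta_j\Delta_k=0$ for $j\ne k$, so $\sum_j\Delta_j$ is a projector. Equation (11) implies

$$\mathcal M=\frac1{Nd}\sum_{j=1}^N(\mathrm{id}-\Delta_j)\ge\frac{N-1}{Nd}\,\mathrm{id}.$$

Thus $\mathcal E_N$ is IC. Put $B=\mathcal M^{-1}(O)$ and apply Eq. (12) in each reference basis:

$$\begin{aligned}\|O\|_{\mathcal E_N}^2&\le\frac3{Nd^2}\sum_j\|B-\Delta_jB\|_2^2=\frac3d\operatorname{tr}[B\,\mathcal M(B)]\\&=\frac3d\operatorname{tr}[O\,\mathcal M^{-1}(O)]\le\frac{3N}{N-1}\|O\|_2^2.\qquad\square\end{aligned}$$

### S2. Proof of Theorem 4

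Normalize $\|O\|_2=1$ and put $X_i=(d+1)^2[\operatorname{tr}(\phi_iUOU^\dagger)]^2$. By Eq. (9), every traceless Hermitian $A$ satisfies

$$\sum_iw_i\operatorname{tr}(\phi_iA)=0,\qquad\sum_iw_i[\operatorname{tr}(\phi_iA)]^2=\frac{\|A\|_2^2}{d(d+1)}.$$

In particular, $\mu=\sum_iw_iX_i=1+1/d$. Write $\rho=I/d+\rho_0$, where $\|\rho_0\|_2^2\le(d-1)/d$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\|UOU^\dagger\|_{\mathcal E,\rho}^2&=\mu+d\sum_iw_i\operatorname{tr}(\phi_i\rho_0)(X_i-\mu)\\&\le\mu+\sqrt{\frac{d-1}{d+1}}\,\Big(\sum_iw_iX_i^2-\mu^2\Big)^{1/2}.\end{aligned}\tag{S1}$$

The last expression does not depend on $\rho$, so it also bounds $\|UOU^\dagger\|_{\mathcal E}^2$.

Since $U$ comes from a 4-design, $\mathbb E_U(U^\dagger\phi_iU)^{\otimes4}$ has its Haar value. This is the sum of the 24 permutation operators divided by $d(d+1)(d+2)(d+3)$. As $\operatorname{tr}O=0$, only the three double transpositions and the six 4-cycles contribute to its trace against $O^{\otimes4}$. Using $\operatorname{tr}O^4\le1$, we obtain

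$$\mathbb E_UX_i^2=\frac{(d+1)^3\,(3+6\operatorname{tr}O^4)}{d(d+2)(d+3)}\le9.$$

Now average Eq. (S1). Jensen's inequality, $\mu\ge1$, and $\sqrt{(d-1)/(d+1)}\le d/(d+1)$ yield

$$\mathbb E_U\|UOU^\dagger\|_{\mathcal E}^2\le1+\frac1d+\frac{2\sqrt2\,d}{d+1}\le1+2\sqrt2,$$

which is Eq. (10).

It remains to count bases. Following the approach of Refs. [9, 10], fix $c=0$ in Eq. (5). The proof of Lemma 1, applied to pairs and the power sums $s_1,s_2$, shows that the resulting $3p$ bases form a phase 2-design. Use them with total probability $d/(d+1)$, and the computational basis with probability $1/(d+1)$. By Eq. (11), this mixture satisfies Eq. (9), so $3p+1=\mathcal O(d)$ bases suffice.

Conversely, the projectors of $m$ bases span a space of dimension at most $1+m(d-1)$. Informational completeness therefore requires $m\ge d+1$. $\square$
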